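# SUPEREFFICIENCY WITHOUT PENALTY IN NONPARAMETRIC FUNCTION ESTIMATION FOR TIME SERIES

Claude

*Autonomous unpublished manuscript*

Let $\theta$ be a Lipschitz conditional mean or median function of a stationary series with $d$-dimensional covariates and bounded responses. Truong and Stone obtained the rate $n^{-1/(2+d)}$ from bounds on the mixing coefficients and on the marginal and pairwise densities of the covariates. When the mixing bound is geometric, we show that this rate can be improved at certain series with no asymptotic loss anywhere in the model. We construct series that mix as fast as any prescribed positive sequence, and an estimator that converges at them, uniformly on a compact set, at rate $n^{-1/(1+d)}$ if $d\ge2$ and $(n^{-1}\log n)^{1/2}$ if $d=1$. The data certify this accuracy, and the certificate is valid uniformly over the model. Once the constant defining the model is large enough, no faster rate can be certified at any given series. In the same sense, $n^{-1/(2+d)}$ cannot be improved at an $m$-dependent series. If the model imposes only a polynomial mixing bound, it cannot be improved by more than a logarithmic factor at any geometrically mixing series.

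## 1. Statement of results

Let $(\mathbf X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary series in $\mathbb R^d\times\mathbb R$ with law $Q$. We write $\theta=\theta_Q$ for the conditional mean function of $Y_0$ given $\mathbf X_0$, or for the conditional median function. Every result below holds under either reading. The strong mixing coefficient $\alpha(k)=\alpha_Q(k)$ is the supremum of $|Q(F\cap G)-Q(F)Q(G)|$ over events $F$ determined by the times $t\le0$ and $G$ determined by the times $t\ge k$.

Set $r=1/(2+d)$. Truong and Stone (1992) showed that local averages and local medians attain the pointwise rate $n^{-r}$. Their Remark 1 deduces optimality from the fact that independent observations satisfy their conditions. That argument concerns the least favorable series. We ask whether a procedure that remains valid throughout their model can do better at other series, and by how much.

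Let $U=(0,1)^d$, let $C$ be a compact subset of $U$ and let $\mathbf x_0\in C$. We use the conditions of Truong and Stone for bounded responses, with a single constant $M\ge2$. Their requirement on the conditional density near $\theta$ is imposed for means as well as medians.

**CONDITION 1.** On $U$, the function $\theta$ is Lipschitz with constant $M$.

**CONDITION 2.** The vector $\mathbf X_0$ has a density $f$, and $M^{-1}\le f\le M$ on $U$.

**CONDITION 3.** For every $j\ge1$, the vector $\mathbf X_j$ has a conditional density given $\mathbf X_0$, with values in $[M^{-1},M]$ on $U\times U$.

**CONDITION 4.** Given $\mathbf X_0=\mathbf x\in U$, the response $Y_0$ lies in $[-M,M]$ and has a density $g(y|\mathbf x)$, with values in $[M^{-1},M]$ for $|y-\theta(\mathbf x)|<M^{-1}$.

**CONDITION 5.** (i) $\alpha(k)\le Mk^{-a}$ for $k\ge1$, where $a>0$.
(ii) $\alpha(k)\le M\rho^k$ for $k\ge1$, where $0<\rho<1$.

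Let $\mathscr A(M,a)$ be the set of laws satisfying Conditions 1–4 and 5(i). Let $\mathscr G(M,\rho)$ be the set of laws satisfying Conditions 1–4 and 5(ii). Write $\|\cdot\|_C$ for the supremum norm on $C$.

Fast convergence at a single law means little, since an estimator can simply guess. We therefore require the data to show when the fast rate may be trusted. A sequence $u_n>0$ is *certifiable at $P$ in the model $\mathscr P\ni P$* if there are estimators $\tilde\theta_n$ and events $E_n$, both determined by the observations at times $1,\dots,n$, such that $P(E_n)\to1$ and

$$
\lim_{c\to\infty}\limsup_n\ \sup_{Q\in\mathscr P}Q\big(E_n;\ \|\tilde\theta_n-\theta_Q\|_C>cu_n\big)=0. \tag{1.1}
$$

Set

$$
b_n=n^{-1/(1+d)}\quad(d\ge2),\qquad b_n=(n^{-1}\log n)^{1/2}\quad(d=1).
$$

Let $\Theta$ be the set of functions $\vartheta:U\to[-1,1]$ with Lipschitz constant at most 1.

**THEOREM 1.** *Let $\alpha_k^*$, $k\ge1$, be any positive numbers. There are stationary laws $P_\vartheta$, $\vartheta\in\Theta$, and a single sequence of estimators $\tilde\theta_n$ and events $E_n$, with the following properties.*

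(i) *Under $P_\vartheta$, the $\mathbf X_t$ are uniform on $U$ and pairwise independent, $Y_0-\vartheta(\mathbf X_0)$ is uniform on $[-1/2,1/2]$ and independent of $\mathbf X_0$, and $\alpha(k)\le\alpha^*_k$ for all $k$. Moreover, $(\mathbf X_t,Y_t)1_{\{\mathbf X_t\in U_0\}}$ is an iid sequence for a fixed neighborhood $U_0$ of $C$.*

(ii) $\inf_{\vartheta\in\Theta}P_\vartheta(E_n)\to1$.

(iii) *For every $M$ and $\rho$, (1.1) holds with $\mathscr P=\mathscr G(M,\rho)$ and $u_n=b_n$.*

Take, for example, $\alpha_k^*=k^{-k}$. Then for each $\rho$ and all large $M$, every $P_\vartheta$ belongs to $\mathscr G(M,\rho)$, and $b_n$ is certifiable there.

The gain carries no asymptotic penalty. Let $\hat\theta_n$ be any estimator, such as the local average or median, and let $\theta_n^*$ equal $\tilde\theta_n$ on $E_n$ and $\hat\theta_n$ otherwise. Then $\|\theta_n^*-\vartheta\|_C=O_P(b_n)$ under every $P_\vartheta$. At the same time, (iii) shows that whenever $u_n/b_n\to\infty$,

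$$
\limsup_n\sup_{Q\in\mathscr G(M,\rho)}\Big[Q(\|\theta^*_n-\theta_Q\|_C>u_n)-Q(\|\hat\theta_n-\theta_Q\|_C>u_n)\Big]\le0 .
$$

The same holds for the error at $\mathbf x_0$. Likewise, any confidence band with uniform asymptotic coverage over $\mathscr G(M,\rho)$ keeps that coverage when it is replaced on $E_n$ by $\tilde\theta_n\pm u_n$.

We turn to lower bounds. Let $\mathrm{TV}_n(P,Q)$ be the supremum of $|P(F)-Q(F)|$ over events determined by the times $1,\dots,n$. Call $v_n$ a *lower rate at $P$ in $\mathscr P$* if there are $c>0$ and $Q_n\in\mathscr P$ such that, for large $n$,

$$
\mathrm{TV}_n(P,Q_n)\le1/2\quad\text{and}\quad|\theta_{Q_n}(\mathbf x_0)-\theta_P(\mathbf x_0)|\ge cv_n .
$$

Every certifiable rate $u_n$ then satisfies $\liminf u_n/v_n>0$. Indeed, for large $c'$ the event $E_n\cap\{|\tilde\theta_n(\mathbf x_0)-\theta_P(\mathbf x_0)|\le c'u_n\}$ eventually has $P$-probability at least $3/4$, hence $Q_n$-probability at least $1/4$. This contradicts (1.1) if $u_n/v_n\to0$ along a subsequence.

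The next result shows that the rate in Theorem 1 is the best possible, including the logarithm for $d=1$.

**THEOREM 2.** *For every $P\in\mathscr G(M,\rho)$ there is an $M'\ge M$ such that $b_n$ is a lower rate at $P$ in $\mathscr G(M',\rho)$.*

The last result shows that the numbers $\alpha_k^*$ cannot be allowed to vanish, and that a polynomial bound cannot replace Condition 5(ii).

**THEOREM 3.** *Let $P\in\mathscr G(M,\rho)$.*

(i) *If $P$ is $m$-dependent for some $m$, there is an $M'\ge M$ such that $n^{-r}$ is a lower rate at $P$ in $\mathscr G(M',\rho)$.*

(ii) *For every $a>0$ there is an $M'$ such that $P\in\mathscr A(M',a)$ and $[n(\log n)^{10}]^{-r}$ is a lower rate at $P$ in $\mathscr A(M',a)$.*

Section 2 constructs the laws $P_\vartheta$, Section 3 completes the proof of Theorem 1 and Section 4 contains the lower bounds.

For independent observations, the optimal rates are due to Stone (1980, 1982). For mixing series, Robinson (1983), Truong and Stone (1992), Hansen (2008) and Deb and Mukherjee (2024), among others, give conditions under which the behavior familiar from independent data persists. Greenwood and Wefelmeyer (1995) proved efficiency of empirical estimators for Markov chains by perturbing the transition kernel. Theorem 3 is in that spirit, but it concerns rates and uses no Markov structure. Castellana and Leadbetter (1986) obtained faster rates for density estimation in continuous time, in a restricted class of processes. In Theorem 1 the guarantee holds over a class that contains the independent series.

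Superefficiency ordinarily has a price [Le Cam (1953)]. In the classical nonparametric models, gaining a power of $n$ at one function inflates the maximal pointwise risk [Brown and Low (1996)]. Under integrated loss the minimax order can be retained [Brown, Low and Zhao (1997); Cai and Low (2005)]. Uniformly valid intervals and bands, however, cannot adapt to favorable functions [Low (1997); Genovese and Wasserman (2008)]. We know of no earlier example in which mixing and density conditions alone remove this obstruction.

The closest probabilistic antecedents are the strongly mixing sequences of Bradley (1986) and of Burton, Denker and Smorodinsky (1996), in which the remote past and future together determine the present. We borrow that idea and need two further properties. Two *independent* covariates $\mathbf X_0$ and $\mathbf X_j$ must determine the noise between them, and this identity must follow from checks on short stretches of data. If another law $Q$ passes the checks, Condition 3 bounds the density of a whole noise path by a constant that does not depend on its length. Geometric mixing then allows a version of the familiar tensor power trick: a small bias in one block would be raised to a high power and break the bound.

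**REMARK 1.** Under $P_\vartheta$ the noise can be recovered from the data. This alone does not explain Theorem 1, because Theorem 3(ii) also applies to $P_\vartheta$. The essential point is that, in $\mathscr G(M,\rho)$, the *distribution* of the recovered noise can be verified far more accurately than by sampling it.

**REMARK 2.** The example is artificial and requires exact observations. It shows what Conditions 3 and 5(ii) imply, and is not a practical proposal. We do not determine the right power of the logarithm in Theorem 3(ii), or whether an absolutely regular example exists.

## 2. Construction of the series

Lebesgue measure is denoted by $|\cdot|$. Fix a closed cube $K\subset U\setminus C$ with $|K|>0$, and set $U_0=U\setminus K$. Let $\mathbb T=[0,1)^{d+1}$, with addition modulo 1. Let $\xi_t=(\mathbf X^\circ_t,\eta_t)$, $t\in\mathbb Z$, be independent and uniform on $\mathbb T$, and write $\xi$ for the whole sequence.

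For $j\ge2$, set $\beta_j=j^{-1}2^{-j}\min_{k\le j}(\alpha_k^*)^2$. Choose integers $m_{j,0}>\dots>m_{j,j}=1$ such that

$$
2m_{j,i}^2/m_{j,i-1}\le\beta_j,\qquad1\le i\le j. \tag{2.1}
$$

A *list* is a finite sequence of entries $(u,v)$, with distinct *labels* $u\in\{1,\dots,m_{j,0}\}$ and *values* $v\in\mathbb T^{j-1}$. For $s\in\mathbb Z$ and $j\ge2$, the *relay* $(s,j)$ consists of lists $\Lambda_0,\dots,\Lambda_j$, held at the times $s,\dots,s+j$ and formed as follows.

- The list $\Lambda_0$ has the labels $1,\dots,m_{j,0}$ in order, and independent uniform values $V_1,\dots,V_{m_{j,0}}$.
- For $i\ge1$, draw an ordered sample of $m_{j,i}$ entries from $\Lambda_{i-1}$, uniformly and without replacement. If $i<j$, add $\xi_{s+i}$ to the $i$th component of every sampled value. The result is $\Lambda_i$.

The initial lists and the sampling steps of all relays are independent of one another and of $\xi$. Given $\xi$, the relays are therefore independent Markov chains. The conditional law of a single list does not depend on $\xi$: for $i\ge1$, its labels are a uniform ordered sample and its values are independent and uniform.

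Let $S_t$ collect the lists held at time $t$ that have $i=0$ or $i=j$, and let $S'_t$ collect the others. Both are indexed by $(j,i)$. Then $\xi_t$, $S_t$ and $S_t'$ are independent, and the last two have atomless laws on standard Borel spaces. Any two atomless standard Borel probability spaces are related by a measure-preserving Borel isomorphism [Kechris (1995), Theorem 17.41]. Let $\Phi$ be such an isomorphism from $K$, with the uniform law, to the space of $S_0$. Let $\Psi$ be one from $[0,1)$ to the space of $S'_0$.

Define $P_\vartheta$ as the law of the following series.

- If $\mathbf X_t^\circ\notin K$, set $\mathbf X_t=\mathbf X_t^\circ$ and $Y_t=\vartheta(\mathbf X_t)+\eta_t-1/2$.
- If $\mathbf X_t^\circ\in K$, set $\mathbf X_t=\Phi^{-1}(S_t)$. Let $Y_t$ be the point of $[\vartheta(\mathbf X_t)-1/2,\vartheta(\mathbf X_t)+1/2)$ whose fractional part is $\Psi^{-1}(S_t')$.

**LEMMA 1.** *The laws $P_\vartheta$ are stationary and satisfy Theorem 1(i).*

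**PROOF.** Stationarity, the law of $(\mathbf X_0,Y_0)$ and the assertion about $U_0$ are immediate from the construction.

For $k\ge2$, the only relay that contributes to both $S_0$ and $S_k$ is $(0,k)$, and for $k=1$ there is none. The final entry of this relay is $(u,V_u+(\xi_1,\dots,\xi_{k-1}))$, where $u$ is an independent uniform label. This entry is independent of the initial list and of $(\xi_0,\xi_k)$, jointly. Hence $\xi_0,S_0,\xi_k,S_k$ are independent, and so are $\mathbf X_0$ and $\mathbf X_k$.

Let $\mathscr H$ be generated by $(\xi_t,S_t,S_t')$, $t\le0$. Take $F\in\mathscr H$, and let $G$ be determined by the same variables for $t\ge k$. We first argue conditionally on $\xi$. Let $\Lambda$ collect the lists held at time $k$ by the relays $(s,j)$ with $s\le0$ and $s+j\ge k$. There are at most $j$ such relays for each $j\ge k$, and none for $j<k$. By the Markov property, the probability of $G$ given $\mathscr H$ and $\Lambda$ has the form $h(\Lambda)$, with $0\le h\le1$. Let $\Lambda'$ be a copy of $\Lambda$ that is conditionally independent of it given $\mathscr H$.

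Consider one of these relays, and set $i=k-s$. Its lists in $\Lambda$ and $\Lambda'$ are translates of two independent samples of size $m_{j,i}$ from one list of size at least $m_{j,i-1}$. They share a label with probability at most $m_{j,i}^2/m_{j,i-1}$. Given that they do not, their labels together form a uniform ordered sample, and their values are independent and uniform. Two independent copies of $\Lambda_i$ have the same conditional law given that they share no label, and they share one with probability at most $m_{j,i}^2/m_{j,0}$.

By (2.1) and the independence of the relays, the law of $(\Lambda,\Lambda')$ is thus within total variation distance $\sum_{j\ge k\vee2}j\beta_j\le(\alpha_k^*)^2$ of the product of its marginals. Consequently,

$$
\operatorname{var}\big(E[h(\Lambda)\mid\mathscr H,\xi]\,\big|\,\xi\big)=\operatorname{cov}\big(h(\Lambda),h(\Lambda')\mid\xi\big)\le(\alpha_k^*)^2,
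$$

and $|\operatorname{cov}(1_F,1_G\mid\xi)|\le\alpha_k^*$.

Finally, $P(F\mid\xi)$ depends only on the $\xi_t$ with $t\le0$. Since the joint law of the lists held at time $k$ does not depend on $\xi$, $P(G\mid\xi)$ depends only on the $\xi_t$ with $t\ge k$. These two variables are independent, so $|\operatorname{cov}(1_F,1_G)|\le\alpha_k^*$. □

We next define a decoding rule that can be applied to an *arbitrary* series. Call $t$ *marked* if $\mathbf X_t\in K$. At a marked time, $\Phi(\mathbf X_t)$ and $\Psi(Y_t\bmod1)$ supply a list for every relay $(s,j)$ with $s\le t\le s+j$. We say that these lists are *read* at $t$.

For consecutive marked times $t_1<t_2$, a *solution* is a sequence $z_t\in\mathbb T$, $t_1<t\le t_2$, with two properties.

1. The first $d$ coordinates of $z_t$ equal $\mathbf X_t$ if $t<t_2$, and form a point of $K$ if $t=t_2$.
2. For every relay $(s,j)$ with $s\le t_1$ and $t_2\le s+j$, each entry read at $t_2$ is obtained from an entry with the same label read at $t_1$ by adding $z_t$ to component $t-s$, for $t_1<t\le\min(t_2,s+j-1)$.

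The relay $(t_1,t_2-t_1+1)$ determines the only possible solution. Thus a solution is unique when it exists, and it is a Borel function of the data.

Set $\ell=\lceil2|K|^{-1}\log n\rceil$. If $t$ belongs to such an interval $(t_1,t_2]$ that has a solution and has $t_2-t_1\le\ell$, set $\hat\xi_t=z_t$. Otherwise call $t$ *faulty*, and let $\hat\xi_t$ be a symbol outside $\mathbb T$. Then $\hat\xi_t$ is a function, the same for all $t$, of the observations at times $t-\ell,\dots,t+\ell$. For $B\subset U_0$,

$$
\{\hat\xi_t\in B\times[0,1)\}=\{\mathbf X_t\in B,\ t\text{ is not faulty}\}. \tag{2.2}
$$

For $\mathbf x,\mathbf x'\in K$, let $(V_u)$ be the values of the list indexed by $(j,0)$ in $\Phi(\mathbf x)$. Let $(u,v)$ be the entry indexed by $(j,j)$ in $\Phi(\mathbf x')$, and set $D_j(\mathbf x,\mathbf x')=v-V_u$.

**LEMMA 2.** (i) *The map $D_j$ carries the uniform law on $K\times K$ to the uniform law on $\mathbb T^{j-1}$.*

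(ii) *If $0$ and $j$ are marked and none of $1,\dots,j$ is faulty, then $D_j(\mathbf X_0,\mathbf X_j)=(\hat\xi_1,\dots,\hat\xi_{j-1})$.*

(iii) *In the construction of $P_\vartheta$, we have $\hat\xi_t=\xi_t$ for $1\le t\le n$ with probability at least $1-(n+2\ell)n^{-2}$.*

**PROOF.** In (i), $v$ is uniform and independent of $(u,\mathbf x)$. For (ii), use property 2 to trace the final entry of the relay $(0,j)$ back through the marked times. In (iii), the true $\xi_t$ always form a solution. A fault therefore requires $\ell$ consecutive unmarked times in $[1-\ell,n+\ell]$, and each such run has probability $(1-|K|)^\ell\le n^{-2}$. □

## 3. Estimation at the faster rate

In this section $Q\in\mathscr G(M,\rho)$. Constants, remainder terms and the meaning of "large $n$" are uniform in $Q$. Set

$$
N=\lfloor(n\log n)^{1/2}\rfloor,\qquad p_n=(n\log n)^{-1/2},\qquad I_n=\{t:\ell<t\le n-\ell\}.
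$$

If events $F_1,\dots,F_J$ are determined by time intervals at mutual distance at least $k$, induction gives

$$
\Big|Q\Big(\bigcap_iF_i\Big)-\prod_iQ(F_i)\Big|\le J\alpha(k). \tag{3.1}
$$

**LEMMA 3.** *Let $H_t$ be the shifts of an event $H_0$ determined by the times $-\ell,\dots,\ell$. Let $u$ be the probability that none of $H_1,\dots,H_N$ occurs. For large $n$,*

$$
Q(\text{no }H_t\text{ with }t\in I_n\text{ occurs})\le\exp\{-(1-u)n/(3N)\}+n^{-2}. \tag{3.2}
$$

*There is also a constant $c_0$ such that, if $H_0\subset\{\mathbf X_0\in B\}$ with $B\subset U$ and $|B|\le p_n$, then*

$$
\big|u-(1-Q(H_0))^N\big|\le c_0N/n. \tag{3.3}
$$

**PROOF.** The set $I_n$ contains $\lceil n/(3N)\rceil$ blocks of length $N$ separated by gaps of length $N$. Since $n\alpha(N-2\ell)\le n^{-2}$, (3.1) gives (3.2).

For (3.3), set $q=Q(H_0)$ and $k=2\ell+\lceil\log n/\log(1/\rho)\rceil$. Let $F_t$ be the event that none of $H_1,\dots,H_t$ occurs, which is the sure event for $t\le0$. Set $u_t=Q(F_t)$, so that $u_{t-1}-u_t=Q(F_{t-1}\cap H_t)$. Conditions 2, 3 and 5(ii) give

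$$
\begin{aligned}
|Q(F_{t-1}\cap H_t)-Q(F_{t-k}\cap H_t)|&\le kM^2p_n^2,\\
|Q(F_{t-k}\cap H_t)-u_{t-k}q|&\le M/n,\\
|u_{t-k}-u_{t-1}|\,q&\le kq^2\le kM^2p_n^2 .
\end{aligned}
$$

Since $kp_n^2=O(1/n)$, we obtain $u_t=(1-q)u_{t-1}+O(1/n)$. Iterating $N$ times proves (3.3). □

The next lemma is the main step. It says that if faults are rare, then the decoded variables have almost exactly the law they have under $P_\vartheta$. Let $v$ be the $Q$-probability that one of $1,\dots,N$ is faulty.

**LEMMA 4.** *Fix $\gamma\ge1$ and suppose that $v\le\gamma N/n$. There is a constant $c_1$, depending on $\gamma$, such that for large $n$ and all Borel sets $F\subset\mathbb T^N$,*

$$
\big|Q\big((\hat\xi_1,\dots,\hat\xi_N)\in F\big)-|F|\big|\le c_1N/n .
$$

**PROOF.** Denote the probability on the left by $u(F)$. Suppose first that $u=u(F)\ge|F|\ge1/2$. Set

$$
\kappa=|K|/M,\qquad J=\lfloor\kappa^2n/(8\gamma N)\rfloor-1,\qquad j=(2J+1)N.
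$$

Then $Q(\mathbf X_0\in K)\ge\kappa$ and $(J+1)v\le\kappa^2/8$. Also, $J$ is of order $n/N$, so $J\to\infty$ and $J=o(N)$.

Divide $1,\dots,j$ into $2J+1$ consecutive blocks of length $N$. For $1\le i\le J$, let $F_i$ be the event that the decoded vector on block $2i$ belongs to $F$. In particular, that block has no fault on $F_i$. Set $F_0=\{\mathbf X_0\in K\}$, $F_{J+1}=\{\mathbf X_j\in K\}$ and $\Omega'=F_0\cap\dots\cap F_{J+1}$. For $0\le i\le J$, let $G_i$ be the event that block $2i+1$ contains a fault.

Set $\epsilon=(J+3)\alpha(N-2\ell)$. By (3.1),

$$
Q(\Omega')\ge\kappa^2u^J-\epsilon .
$$

To bound $Q(\Omega'\cap G_i)$, discard the two events $F_i$ and $F_{i+1}$ adjacent to block $2i+1$ and apply (3.1) to the rest. This gives

$$
Q(\Omega'\cap G_i)\le vu^{J-2}+\epsilon\le4vu^J+\epsilon .
$$

Hence $\Omega=\Omega'\setminus\bigcup_iG_i$ satisfies

$$
Q(\Omega)\ge\tfrac12\kappa^2u^J-(J+2)\epsilon\ge\tfrac14\kappa^2u^J. \tag{3.4}
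$$

The last inequality holds for large $n$ because $u^J\ge2^{-J}$, $J=o(N)$ and $\alpha(N-2\ell)\le M\rho^{N-2\ell}$.

On $\Omega$, Lemma 2(ii) applies. Thus $(\mathbf X_0,\mathbf X_j)$ lies in the subset of $K\times K$ on which all $J$ even-numbered blocks of $D_j$ belong to $F$. By Lemma 2(i), this subset has measure $|K|^2|F|^J$. The density of $(\mathbf X_0,\mathbf X_j)$ is at most $M^2$ there, so

$$
Q(\Omega)\le M^2|K|^2|F|^J. \tag{3.5}
$$

Together, (3.4) and (3.5) give $u\le(4M^4)^{1/J}|F|$.

We have shown that, for some constant $c$, $u(F)\le|F|+cN/n$ whenever $|F|\ge1/2$. Since $u(F)+u(\mathbb T^N\setminus F)=1-v$, it follows that $u(F)\ge|F|-(c+\gamma)N/n$ whenever $|F|\le1/2$. Every Borel set is a disjoint union of two sets of measure at most $1/2$. Hence $u(F)\ge|F|-2(c+\gamma)N/n$ for all $F$, and taking complements gives the matching upper bound. □

**LEMMA 5.** *Under the hypothesis of Lemma 4, there is a constant $c_2$, depending on $\gamma$, with the following property for large $n$. If $B\subset U_0$, $|B|\le p_n$ and $\Gamma$ is a Borel subset of $B\times[0,1)$, then*

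$$
\big|Q(\hat\xi_0\in\Gamma)-|\Gamma|\big|\le c_2/n .
$$

**PROOF.** Take $H_t=\{\hat\xi_t\in\Gamma\}$ and $q=Q(H_0)$. By (2.2), the probability $u$ in Lemma 3 satisfies (3.3). By Lemma 4 and the bound on $v$, it also equals $(1-|\Gamma|)^N+O(N/n)$. Therefore

$$
(1-q)^N-(1-|\Gamma|)^N=O(N/n).
$$

Both $q$ and $|\Gamma|$ lie in $[0,M/N]$. On that interval, the derivative of $x\mapsto(1-x)^N$ has absolute value at least $Ne^{-2M}$. □

**PROOF OF THEOREM 1.** Part (i) is Lemma 1. Set $\delta=b_n$ if $d\ge2$ and $\delta=p_n$ if $d=1$. For large $n$,

$$
\delta^d\le p_n,\qquad\delta+(n\delta^d)^{-1}\le2b_n. \tag{3.6}
$$

A *cell* is a half-open cube of the grid of mesh $\delta$ that meets $C$. For large $n$ there are at most $n$ cells, and all lie in $U_0$. If $t$ is not faulty, let $\hat\eta_t$ be the last coordinate of $\hat\xi_t$, and set $R_t=Y_t-\hat\eta_t+1/2$. Let $E_n$ be the event that

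- no $t\in I_n$ is faulty;
- every cell contains some $\mathbf X_t$ with $t\in I_n$;
- $|R_t-R_{t'}|\le\sqrt d\,\delta$ whenever $t,t'\in I_n$ and $\mathbf X_t,\mathbf X_{t'}$ lie in the same cell.

On $E_n$, let $\tilde\theta_n(\mathbf x)$ be the average of the $R_t$, $t\in I_n$, for which $\mathbf X_t$ lies in the cell of $\mathbf x$. Off $E_n$, set $\tilde\theta_n=0$. These definitions do not involve $M$, $\rho$ or $\vartheta$.

On the event in Lemma 2(iii), $R_t=\vartheta(\mathbf X_t)$ whenever $\mathbf X_t\in U_0$. Under $P_\vartheta$, some cell is empty with probability at most $n(1-\delta^d)^{n-2\ell}$, which tends to zero. This proves (ii).

For (iii), fix $\gamma\ge1$. If $v>\gamma N/n$, then (3.2), applied to faults, gives $Q(E_n)\le e^{-\gamma/3}+o(1)$. Assume from now on that $v\le\gamma N/n$.

For each cell $B$, Lemma 5 shows that the event (2.2) has probability at least $\delta^d/2$. Let $m_B$ be a median of $R_t$ given that event. Intersecting (2.2) with $\{R_t\le m_B\}$, or with $\{R_t\ge m_B\}$, gives an event of probability at least $\delta^d/4$. Let $G_n$ be the event that, for every cell, each of these two occurs for some $t\in I_n$. Since $1-(1-x)^N\ge Nx/2$ for $0\le x\le1/N$, Lemma 3 gives

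$$
Q(G_n^c)\le2n\big[\exp(-n\delta^d/24+c_0/3)+n^{-2}\big]=o(1).
$$

Set

$$
H_t^B=\{\mathbf X_t\in B\}\cap\{t\text{ is faulty or }|R_t-m_B|>\sqrt d\,\delta\}.
$$

On $E_n\cap G_n$, no $H_t^B$ with $t\in I_n$ occurs, and hence

$$
|\tilde\theta_n-m_B|\le\sqrt d\,\delta\quad\text{on every cell }B. \tag{3.7}
$$

If $Q(H_0^B)>\gamma/n$ for some cell, Lemma 3 applied to that cell therefore gives

$$
Q(E_n)\le\exp(-\gamma/6+c_0/3)+o(1).
$$

It remains to treat the case in which $Q(H_0^B)\le\gamma/n$ for all cells. We claim that then

$$
\sup_{\mathbf x\in B}|\theta_Q(\mathbf x)-m_B|=O\big(\delta+(n\delta^d)^{-1}\big) \tag{3.8}
$$

uniformly in $B$, with a constant depending on $\gamma$.

Consider first the mean. On $\{\mathbf X_0\in B\}\setminus H_0^B$, the variable $Y_0-m_B$ differs from $\hat\eta_0-1/2$ by at most $\sqrt d\,\delta$. On $H_0^B$, it is bounded by $2M+1$ in absolute value. By Lemma 5, the integral of $\hat\eta_0-1/2$ over the event (2.2), with $t=0$, is $O(1/n)$. Thus

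$$
E_Q\big[(\theta_Q(\mathbf X_0)-m_B)1_{\{\mathbf X_0\in B\}}\big]=O(\delta^{d+1}+1/n),
$$

and Conditions 1 and 2 give (3.8).

For the median, set $w=\min\{1/2,\ \inf_B\theta_Q-m_B-\sqrt d\,\delta\}$ and suppose that $w>0$. By Lemma 5, the event $\{\mathbf X_0\in B,\ Y_0\ge\theta_Q(\mathbf X_0)\}$ has probability at least $\delta^d/2-O(1/n)$. Outside $H_0^B$, it implies $\hat\xi_0\in B\times[1/2+w,1)$. Its probability is therefore at most $(1/2-w)\delta^d+O(1/n)$, and so $w=O((n\delta^d)^{-1})=o(1)$. The symmetric argument and Condition 1 complete the proof of (3.8).

Combining the three cases with (3.6)–(3.8), we find a constant $c(\gamma)$ such that

$$
\limsup_n\sup_{Q\in\mathscr G(M,\rho)}Q\big(E_n;\ \|\tilde\theta_n-\theta_Q\|_C>c(\gamma)b_n\big)\le\exp(-\gamma/6+c_0/3).
$$

The constant $c_0$ does not depend on $\gamma$. Letting $\gamma\to\infty$ proves (iii). □

## 4. Lower bounds at a given series

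Fix $P\in\mathscr G(M,\rho)$. Unless another law is indicated, $E$, $\theta$, $f$ and $\alpha$ refer to $P$, and constants may depend on $P$. Norms $\|\cdot\|_q$ and inner products of functions on $U$ are taken with respect to $f(\mathbf x)\,d\mathbf x$. We shall use the covariance inequality: if variables bounded by $B_1$ and $B_2$ are determined by the times $\le t$ and $\ge t+k$, respectively, their covariance is at most $4B_1B_2\alpha(k)$ in absolute value [Hall and Heyde (1980), Theorem A.5].

Set $\chi(y)=y$ for the mean and $\chi(y)=\operatorname{sign}(y)$ for the median. Let $V$ be uniform on $[1,2]$, and set $\kappa_0=E\chi(V)\ge1$. For a function $\Delta$ on $U$ with $|\Delta|<1/M$, define

$$
\varepsilon_t^\Delta=\chi\big(Y_t-\theta(\mathbf X_t)-\Delta(\mathbf X_t)\big)1_{\{\mathbf X_t\in U\}},\qquad h_\Delta(\mathbf x)=-E(\varepsilon_0^\Delta\mid\mathbf X_0=\mathbf x).
$$

Write $\varepsilon_t$ for $\varepsilon_t^0$. By Condition 4,

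$$
h_\Delta=\mu_\Delta\Delta\ \text{ with }\ M^{-1}\le\mu_\Delta\le2M,\qquad|h_\Delta-h_{\Delta'}|\le2M|\Delta-\Delta'| . \tag{4.1}
$$

For a sequence $\delta=\delta_n\to0$, to be chosen in each proof, set $\varphi(\mathbf x)=(\delta-\|\mathbf x-\mathbf x_0\|)_+$. Then $\|\varphi\|_1$ is of order $\delta^{d+1}$ and $\|\varphi\|_2^2$ is of order $\delta^{d+2}$.

**PROOF OF THEOREM 2.** We insert short bursts of observations that are unlikely to appear in the sample. Let $L=1$ if $d\ge2$, and let $L=\lfloor\log n/(2\log(1/\rho))\rfloor$ if $d=1$. Set $\delta^{d+1}=\eta L/n$ for a small constant $\eta>0$, so that $\delta$ is of order $b_n$. Set $w=h_\varphi/\kappa_0\ge0$, $\bar w=\|w\|_1$ and $\pi=\bar w/(1+\bar w)$. By (4.1), $\bar w$ and $\pi$ are of order $\delta^{d+1}$.

Independently of the series, take iid Bernoulli variables $\omega_t$ such that $\max(\omega_{t-L+1},\dots,\omega_t)=1$ has probability $\pi$. Whenever this event occurs, replace $(\mathbf X_t,Y_t)$ by an independent copy of

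$$
\big(\mathbf X',\ \theta(\mathbf X')+\varphi(\mathbf X')+V\big).
$$

Here $\mathbf X'$ has density $f'=wf/\bar w$ and is independent of $V$. Let $Q_n$ be the resulting stationary law.

The new covariate density is $(1-\pi)(1+w)f$. The conditional expectation of $\varepsilon_0^\varphi$ becomes $(-h_\varphi+\kappa_0w)/(1+w)=0$. Thus $\theta_{Q_n}=\theta+\varphi$, and Conditions 1, 2 and 4 hold with a larger constant.

On $U\times U$, the density of $(\mathbf X_0,\mathbf X_j)$ is at least $(1-2\pi)M^{-2}$. It is at most

$$
M^2+2M\pi\sup f'+\pi_j(\sup f')^2,
$$

where $\pi_j$ is the probability that both observations are replaced. We have $\pi\sup f'=O(\delta)$. If $d\ge2$, then $\pi_j=\pi^2$. If $d=1$, then $\pi_j\le\pi$ and the last term is $O(\delta^2/\bar w)=O(1)$. This verifies Condition 3.

Setting $\omega_t=0$ for all $t\le0$ changes the observations at times $\ge k$ with probability at most $\pi$, and does not change them if $k\ge L$. After this change, they involve only auxiliary variables that are independent of those used up to time 0. Conditioning on the auxiliary variables therefore gives

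$$
\alpha_{Q_n}(k)\le\alpha(k)+2\pi1_{\{k<L\}}\le(M+2)\rho^k,
$$

because $\pi\le\rho^L$ for large $n$. Finally, $\mathrm{TV}_n(P,Q_n)\le(\lceil n/L\rceil+1)\pi=O(\eta)$, which is at most $1/2$ for small $\eta$. □

For Theorem 3, the observations must be reweighted instead of replaced. A weight attached to one time also changes the conditional distributions at neighboring times, and that change need not be smooth in $\mathbf x$. The next lemma chooses weights that compensate for it.

**LEMMA 6.** *Let $k=k_n\ge1$ be integers such that $k\delta^{d/2}\to0$ and $\sum_{t>k}\alpha(t)^{1/2}\le\delta^{d+2}$. For large $n$, there are functions $\Delta$ and $\psi$ on $U$ such that $\Delta$ has Lipschitz constant at most 2,*

$$
|\Delta|\le2\delta,\qquad\Delta(\mathbf x_0)\ge\delta/2,\qquad\sup|\psi|=O(\delta),\qquad\|\psi\|_2^2=O(\delta^{d+2}),
$$

*and, with $\psi=0$ outside $U$,*

$$
E\,\Big|E\Big[\varepsilon_0^\Delta\Big(1+\sum_{|t|\le k}\varepsilon_t\psi(\mathbf X_t)\Big)\,\Big|\,\mathbf X_0\Big]\Big|=O(k^2\delta^{d+2}). \tag{4.2}
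$$

*The implied constants do not depend on the sequences $k$ and $\delta$.*

**PROOF.** Define $T_t\psi(\mathbf x)=E[\varepsilon_0\varepsilon_t\psi(\mathbf X_t)\mid\mathbf X_0=\mathbf x]$. By Condition 4, $T_0$ is multiplication by a function $\sigma^2$ that is bounded away from zero and infinity.

For $t\ne0$, Conditions 2–4 show that $T_t$ has a kernel bounded uniformly in $t$. Hence $T_t$ is compact on $L_2$, and $\|T_t\psi\|_\infty\le c\|\psi\|_1$. Since $E(\varepsilon_0\mid\mathbf X_0)=0$, the covariance inequality gives $\|T_t\psi\|_1\le c\alpha(|t|)\|\psi\|_\infty$. By Riesz–Thorin interpolation, the norm of $T_t$ on $L_2$ is $O(\alpha(|t|)^{1/2})$.

Stationarity gives $T_t^*=T_{-t}$. Thus $T=\sum_tT_t$ is self-adjoint, and it is the sum of an invertible operator and a compact one. Its null space $\mathscr N$ is therefore finite-dimensional, and $T$ has a bounded inverse on $\mathscr N^\perp$. Write $T=T_0+T'+T''$, where $T'$ is the sum over $0<|t|\le k$. Then

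$$
\|T'\psi\|_\infty\le ck\|\psi\|_2,\qquad\|T'\psi\|_2\le c\|\psi\|_2,\qquad\|T''\psi\|_2\le c\delta^{d+2}\|\psi\|_2. \tag{4.3}
$$

We first choose $\Delta$ with $h_\Delta\perp\mathscr N$. If $\mathscr N=\{0\}$, take $\Delta=\varphi$. Otherwise, each $e\in\mathscr N$ satisfies $e=-\sigma^{-2}(T'e+T''e)$, so (4.3) gives $\langle\varphi,|e|\rangle\le ck\delta^{d+1}\|e\|_2$. Lipschitz functions are dense in $L_2$. Hence there is a fixed linear map $A$ from $\mathscr N$ to Lipschitz functions such that $\|Ae-e\|_2\le\|e\|_2/(4M^2)$. For small $e$, (4.1) yields

$$
\langle h_{\varphi+Ae},e\rangle\ge\frac{\|e\|_2^2}{2M}-c'k\delta^{d+1}\|e\|_2 .
$$

This is positive on the sphere of radius $4Mc'k\delta^{d+1}$ in $\mathscr N$. By Brouwer's theorem, a continuous vector field on a Euclidean ball that points outward on the boundary has a zero. Apply this to the projection of $h_{\varphi+Ae}$ onto $\mathscr N$. We obtain $e$ with $\|e\|_2=O(k\delta^{d+1})$ such that $\Delta=\varphi+Ae$ satisfies $h_\Delta\perp\mathscr N$.

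Since $\mathscr N$ is finite-dimensional, the supremum norm and the Lipschitz constant of $Ae$ are $O(k\delta^{d+1})=o(\delta)$. This gives the stated properties of $\Delta$, as well as $\|\Delta\|_1=O(k\delta^{d+1})$ and $\|\Delta\|_2^2=O(\delta^{d+2})$.

Now solve $T\psi_0=h_\Delta$ with $\|\psi_0\|_2=O(\delta^{1+d/2})$, and set

$$
\psi=\sigma^{-2}(h_\Delta-T'\psi_0)=\psi_0+\sigma^{-2}T''\psi_0 .
$$

By (4.3), a version of $\psi$ has the required bounds, and

$$
\|(T_0+T')\psi-h_\Delta\|_2=\|T'(\psi-\psi_0)\|_2=O(\delta^{d+2}).
$$

The conditional expectation in (4.2) equals

$$
(T_0+T')\psi-h_\Delta+E\Big[(\varepsilon_0^\Delta-\varepsilon_0)\sum_{|t|\le k}\varepsilon_t\psi(\mathbf X_t)\,\Big|\,\mathbf X_0\Big].
$$

The sum is $O(k\delta)$ uniformly, and $E|\varepsilon_0^\Delta-\varepsilon_0|\le2M\|\Delta\|_1$. This proves (4.2). □

The remaining error can be removed by rare replacements.

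**LEMMA 7.** *Let $\Delta$ be as in Lemma 6. Let $Q'$ be a stationary law under which $(\mathbf X_0,Y_0)$ has a density in $[1/2,2]$ relative to its law under $P$. Set $\zeta=E_{Q'}|E_{Q'}(\varepsilon_0^\Delta\mid\mathbf X_0)|$. There is a stationary law $Q$, with the same covariate process as $Q'$, such that*

$$
\theta_Q=\theta+\Delta\ \text{ on }U,\qquad\alpha_Q\le\alpha_{Q'},\qquad\mathrm{TV}_n(Q,Q')\le n\zeta .
$$

*It satisfies Conditions 1, 2 and 4 with a constant depending only on $M$.*

**PROOF.** Set $z(\mathbf x)=E_{Q'}(\varepsilon_0^\Delta\mid\mathbf X_0=\mathbf x)$ and $\pi=|z|/(|z|+\kappa_0)$. When $\mathbf X_t=\mathbf x\in U$, replace $Y_t$ with probability $\pi(\mathbf x)$ by

$$
\theta(\mathbf x)+\Delta(\mathbf x)-\operatorname{sign}(z(\mathbf x))V,
$$

using independent randomization at each time. Such randomization does not increase the mixing coefficients. The conditional expectation of $\varepsilon_0^\Delta$ becomes $(1-\pi)z-\pi\kappa_0\operatorname{sign}(z)=0$. Since $|z|\le2M+1$, we have $1-\pi\ge1/(2M+2)$, and the three conditions follow. The bound on $\mathrm{TV}_n$ follows from $\pi\le|z|$. □

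Both parts of Theorem 3 use the following weights. Let $\omega_t$ be iid Bernoulli variables with mean $1/(4k+1)$. Call $t$ *active* if $\omega_t=1$ and $\omega_s=0$ for $0<|s-t|\le2k$. Active times are more than $2k$ apart, and each time is active with a probability $p\ge1/(3(4k+1))$. For a finite set $I$ of times, define

$$
\gamma_t=\varepsilon_t\psi(\mathbf X_t)/p,\qquad W(I)=\prod_{t\in I,\ t\text{ active}}(1+\gamma_t).
$$

Then

$$
E\gamma_t=0,\qquad|\gamma_t|=O(k\delta),\qquad E\gamma_t^2=O(k^2\delta^{d+2}). \tag{4.4}
$$

The interval $[-k,k]$ contains at most one active time. Averaging $W([-k,k])$ over $\omega$ therefore gives exactly the weight $1+\sum_{|t|\le k}\varepsilon_t\psi(\mathbf X_t)$ in (4.2).

**PROOF OF THEOREM 3(i).** Choose a fixed $k\ge1$ with $\alpha(t)=0$ for $t>k$. Set $\delta^{d+2}=\eta/n$ for a small constant $\eta>0$. Then Lemma 6 applies.

For a finite set $I$, let $I^+$ be the set of times within distance $k$ of $I$. Given $\omega$, assign probability $E[1_FW(I^+)]$ to each event $F$ determined by $I$. Under $P$, the variable $\gamma_t$ is centered and independent of the family of all observations at distance greater than $k$ from $t$. Hence $EW(I^+)=1$, and factors belonging to active times outside $I^+$ can be inserted without changing the assigned probability. These probabilities are thus consistent. Extending them and averaging over $\omega$ gives a stationary law $Q'$.

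For $I=\{0\}$ or $I=\{0,j\}$, the product $W(I^+)$ has at most two factors and equals $1+O(\delta)$. Thus $Q'$ satisfies the density hypothesis of Lemma 7, and it satisfies Condition 3 with a larger constant.

If $I\subset(-\infty,0]$, then $1_FW(I^+)$ involves only observations up to time $k$ and variables $\omega_t$ up to time $3k$. A symmetric statement holds for the future. Hence $\alpha_{Q'}(j)=0$ for $j>6k$.

With $I=\{1,\dots,n\}$, independence and (4.4) give, for each $\omega$,

$$
E(W(I^+)-1)^2\le(1+E\gamma_0^2)^{n+2k}-1=O(\eta).
$$

Therefore $\mathrm{TV}_n(P,Q')=O(\eta^{1/2})$. By (4.2), $n\zeta=O(\eta)$. For small $\eta$, Lemma 7 now provides the required $Q_n$, with $\theta_{Q_n}(\mathbf x_0)-\theta(\mathbf x_0)\ge\delta/2$. □

**PROOF OF THEOREM 3(ii).** Set $k=\lceil(\log n)^3\rceil$ and $\delta^{d+2}=n^{-1}(\log n)^{-10}$. Then Lemma 6 applies. Call a quantity *negligible* if it is $O(n^{-c})$ for every $c$, uniformly in $\omega$ and in the intervals and events involved. For example, $\alpha(k)$ is negligible. Call an interval *short* if it has at most $2nk+1$ points. Let $\overline W(I)$ be the point of $[3/4,4/3]$ nearest to $W(I)$.

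We first show that, for fixed $\omega$ and short $I$,

$$
P\big(\overline W(I)\ne W(I)\big)\quad\text{and}\quad E\overline W(I)-1\quad\text{are negligible.} \tag{4.5}
$$

The interval $I$ contains $\nu\le n+1$ active times. Let $\Pi_0=1,\Pi_1,\dots,\Pi_\nu$ be the partial products of $W(I)$, stopped on first leaving $[3/4,4/3]$. They lie in $[1/2,2]$. Set $\mu=(\log n)^2$. By (4.4) and Taylor's formula, $E(1+\gamma_t)^{\pm\mu}\le1+c/n$. The covariance inequality then gives

$$
E\Pi_i^{\pm\mu}\le(1+c/n)E\Pi_{i-1}^{\pm\mu}+O(2^\mu\alpha(k)),\qquad E\Pi_i=E\Pi_{i-1}+O(\alpha(k)).
$$

Since $n2^\mu\alpha(k)\to0$, we have $E\Pi_\nu^{\pm\mu}=O(1)$. By Markov's inequality, the product is stopped with probability $O((3/4)^\mu)$, which is negligible. Also, $E\Pi_\nu-1$ is negligible. This proves (4.5). It follows that if a short interval $I$ is divided into consecutive, possibly empty, intervals $I_1,I_2,I_3$, then

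$$
\overline W(I)=\overline W(I_1)\overline W(I_2)\overline W(I_3)\quad\text{except with negligible probability.} \tag{4.6}
$$

*Definition of $Q'$.* Independently of $\omega$, place a cut between each pair of neighboring times, independently and with probability $\lambda=1/(10n)$. The cuts divide $\mathbb Z$ into *segments*. Call $\omega$ together with the cuts the *pattern*. Given the pattern, let different segments be independent. A short segment $I$ has density $\overline W(I)/E\overline W(I)$ relative to its law under $P$, and any other segment has its law under $P$. Averaging over the pattern gives a stationary law $Q'$. The segment containing a given time is short except with probability at most $2(1-\lambda)^{nk}$, which is negligible.

The densities just used lie in $[1/2,2]$, so the hypothesis of Lemma 7 holds. Given the pattern, the law of $(\mathbf X_0,\mathbf X_j)$ has a density in $[1/4,4]$ relative either to its law under $P$ or to the product of its marginals under $P$. This verifies Condition 3 with a larger constant. The times $1,\dots,n$ lie in one short segment with probability at least $9/10-o(1)$, and $|\overline W-1|\le1/3$. By (4.5),

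$$
\mathrm{TV}_n(P,Q')\le\tfrac1{10}+\tfrac16+o(1). \tag{4.7}
$$

*The marginal law.* Let $u$ be a function of $(\mathbf X_0,Y_0)$ with $|u|\le1$, and suppose that the segment $I$ containing 0 is short. Use (4.6) with $I_2=I\cap[-k,k]$. The variables $\overline W(I_1)$, $u\overline W(I_2)$ and $\overline W(I_3)$ depend on successive sets of times that are more than $k$ apart. By the covariance inequality and (4.5), the expectation of $u$ given the pattern differs negligibly from $E[uW(I_2)]$.

The event $I_2\ne[-k,k]$ has probability $O(k/n)$, and on it $W(I_2)-W([-k,k])=O(k\delta)$. Hence, uniformly in $u$,

$$
E_{Q'}u=E\Big[u\Big(1+\sum_{|t|\le k}\varepsilon_t\psi(\mathbf X_t)\Big)\Big]+o(1/n).
$$

Apply this to multiples of $\varepsilon_0^\Delta$ by bounded functions of $\mathbf X_0$. By (4.2),

$$
\zeta=O(k^2\delta^{d+2})+o(1/n)=o(1/n). \tag{4.8}
$$

*The mixing coefficients.* Let $F$ and $G$ be determined by the times $\le0$ and $\ge j$, respectively. Given the pattern, integrate out the segments to the left of the one containing 0 and those to the right of the one containing $j$. This replaces $1_F$ and $1_G$ by $[0,1]$-valued functions $u$ and $u'$. The first depends on the times $\le0$ in the segment containing 0, and the second on the times $\ge j$ in the segment containing $j$.

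Suppose first that $j>6k$. Let $A$ be the probability of $F$, given the pattern, when an extra cut is placed just after time $k$. Let $B$ be that of $G$ when an extra cut is placed just before time $j-k$. These variables depend on disjoint parts of the pattern, so they are independent.

If 0 and $j$ lie in one short segment $I$, use (4.6) with $I_1=I\cap(-\infty,k]$ and $I_3=I\cap[j-k,\infty)$. The variables $u\overline W(I_1)$, $\overline W(I_2)$ and $u'\overline W(I_3)$ depend on successive sets of times that are more than $k$ apart. By the covariance inequality and (4.5), the probability of $F\cap G$ given the pattern differs negligibly from $AB$. If 0 and $j$ lie in different short segments, the same argument applies to each segment separately.

Thus $Q'(F\cap G)$ differs negligibly from the product of the means of $A$ and $B$. Taking $G$ or $F$ to be the sure event shows that these means differ negligibly from $Q'(F)$ and $Q'(G)$. Therefore

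$$
\sup_{j>6k}\alpha_{Q'}(j)\quad\text{is negligible.} \tag{4.9}
$$

Suppose next that $j\le6k$. Now define $A$ by placing an extra cut just after 0 and declaring all times greater than $-2k$ inactive. Define $B$ by placing an extra cut just before $j$ and declaring all times less than $j+2k$ inactive. Again $A$ and $B$ are independent. Except with probability $O(k/n)$, the interval $[-2k,j+2k]$ lies in one short segment. In that case use (4.6) with $I_2=(-2k,j+2k)$. This interval contains at most five active times, so $\overline W(I_2)=1+O(k\delta)$. Applying the covariance inequality at lag $j$ to $u\overline W(I_1)$ and $u'\overline W(I_3)$, and arguing as before, we get

$$
\alpha_{Q'}(j)=O(\alpha(j)+k\delta),\qquad j\le6k. \tag{4.10}
$$

Finally, let $j>n^2$. If the first and last thirds of $[0,j]$ both contain a cut, then $F$ and $G$ are independent given the pattern. Multiply their conditional probabilities by the indicators of a cut in the first and last third, respectively. The two products depend on disjoint parts of the pattern, because $j>12k$. Hence

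$$
\alpha_{Q'}(j)=O\big((1-\lambda)^{j/3}\big)=O\big(e^{-\sqrt j/30}\big),\qquad j>n^2. \tag{4.11}
$$

Use (4.10) for $j\le6k$, (4.9) for $6k<j\le n^2$ and (4.11) for $j>n^2$. For every $a$, these bounds show that $j^a\alpha_{Q'}(j)$ is bounded uniformly in $j$ and in large $n$. By (4.7), (4.8) and Lemma 7, there are laws $Q_n\in\mathscr A(M',a)$, with $M'$ independent of $n$, such that

$$
\mathrm{TV}_n(P,Q_n)\le1/2\quad\text{and}\quad\theta_{Q_n}(\mathbf x_0)-\theta(\mathbf x_0)\ge\delta/2 .
$$

Increasing $M'$ if necessary ensures that $P\in\mathscr A(M',a)$. □
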